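# Computable Approachability of Nonconvex Sets and Generalized No-Regret Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite repeated game with vector payoffs, every approachable set can be approached at rate $n^{-1/2}$ by some strategy. We show that for nonconvex sets this rate can be beyond all algorithms, whatever their running time. We construct one game with rational payoffs and an approachable finite union of polytopes with the following property. The time that any randomized algorithm needs to settle within distance $\epsilon$ of the set, with probability $1-\epsilon$, grows faster than every computable function of $1/\epsilon$. For the weaker criterion of expected distance we find the exact threshold: a regular computable rate $\varphi$ is achieved by algorithms for all approachable semialgebraic sets if and only if $\sum_n\varphi(n)/n=\infty$. The same test governs regret minimization under strictly feasible linear sample-path constraints. In every fixed problem whose best reward in hindsight is attainable, a polynomial-time algorithm has cumulative regret and constraint violation $O(n/\log n)$. In one such problem a strategy keeps both bounded in expectation, yet no algorithm makes both $O(n/\log^{1+\delta}n)$. Convergence itself can always be obtained, even opportunistically. For a closed semialgebraic set satisfying Blackwell's dual condition, one algorithm approaches the set itself whenever the opponent obeys, up to an error vanishing at a prescribed rate, an unknown convex restriction under which the set is approachable.

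*Keywords*: Blackwell's approachability; opportunistic strategies; computability; sample-path constraints

## 1. Introduction.

Blackwell [6] asked when a player in a repeated game with vector payoffs can drive the average payoff to a target set $S$ against every opponent. For convex $S$ the answer is his dual condition: each mixed action of the opponent must have a reply whose expected payoff lies in $S$. Many targets in online learning meet this condition without being convex. The main example is regret minimization under sample-path constraints (Mannor et al. [12]), and the usual remedy is to replace $S$ by its convex hull.

Bernstein et al. [5] asked for more. They sought *opportunistic* algorithms, which profit from restrictions on the opponent's play without being told about them. Their algorithm reaches a convex image of the restriction. They left efficient computation and optimal rates for future work.

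This paper concerns the unrelaxed goal. Can an algorithm reach $S$ itself whenever this is possible, and how fast? For arbitrary strategies the question of speed has long been settled. By the theorem of Hou [8] and Spinat [17], an approachable set contains a subset to which Blackwell's strategy converges at rate $n^{-1/2}$. That subset, however, is the result of an infinite elimination process. We show that algorithms can always recover the convergence, and that in general they cannot recover the rate. Two examples introduce the issues.

**Example 1.** The following game is from [5]. Each player has the actions $0$ and $1$. The payoff is $2$ if both play $0$, is $-2$ if both play $1$, and is $0$ otherwise. The target $S=\{x:|x|\ge1\}$ satisfies the dual condition and is not approachable. Against a fair coin, either constant action approaches $S$. Yet the convex image guaranteed in [5] for this opponent is the whole interval $[-1,1]$. To reach $S$, the agent must commit to one part of it and change that commitment only finitely often.

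**Example 2.** Let the opponent choose $0$ or $1$, and let the agent choose a number in $[-1,1]$. Let $v^0$ and $v^1$ be the means of the agent's numbers over the stages at which the opponent chose $0$ and $1$, respectively. We require $v^0=v^1$ whenever the frequency of $0$ equals $1/4$ or $3/4$. Every constant choice meets this requirement. Now let the opponent swing the frequency between these two values, tripling the elapsed time in each swing. One of the two means is frozen during each swing. An agent whose error at time $n$ is $\varphi(n)$ can therefore move its number by only $O(\varphi(3^j))$ in swing $j$. If these errors are summable, its choice is almost permanent.

Thus a nonconvex target can make decisions irrevocable. Our lower bounds force the agent to make such decisions about questions that no algorithm can settle in time.

We prove the following results for finite games with rational payoffs.

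- **Opportunism without convexification** (Theorem 1). For every closed semialgebraic set $S$ satisfying the dual condition, one algorithm always approaches $\mathrm{conv}(S)$. It approaches $S$ whenever the play is restricted, at a prescribed rate, to a convex set $Q$ for which an agent who knew $Q$ could approach $S$.
- **No computable rate** (Theorem 2). There is an approachable finite union of polytopes for which the settling time of every algorithm, in Blackwell's uniform sense, outgrows every computable function.
- **A series test** (Theorem 3). In expected distance, a regular rate $\varphi$ is achievable by algorithms for all approachable semialgebraic sets exactly when $\sum_n\varphi(n)/n$ diverges. A single game witnesses necessity.
- **Constrained regret** (Theorem 4). The same test holds for attaining the best reward in hindsight under strictly feasible linear constraints. In one fixed problem, strategies achieve average regret and violation $O(1/n)$, while the threshold for algorithms lies at $1/\log n$.

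The last three are our main results. Their lower bounds need no complexity assumption. They allow randomized algorithms designed for the one game in question, and they use only opponents that play a fixed sequence. The games are large, since they encode Diophantine equations. We make no claim about small games.

Earlier algorithms for sets that satisfy the dual condition aim at convex relaxations. These include the response-based algorithm of Bernstein and Shimkin [4] and the block algorithm of Mannor et al. [11]. Marinov et al. [13] obtained the rates $n^{-1/4}$ (efficiently) and $n^{-1/3}$ for the convex images of [5]. Zhang et al. [20] treat convex targets under sliding-window restrictions. Our opportunistic algorithm takes from [11] the idea of running a scalar no-regret algorithm in each block. Its pruning step is an online form of the elimination in [8], [17] and Telgarsky [19]. Remark 4.7 of [19] points out the difficulty of finding a strategy for a set that merely contains a suitable subset.

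Rabin [15] found decidable games without computable winning strategies. Hasrati and Ben-David [7] separated computable from unrestricted online learning for infinite hypothesis classes. Andrade et al. [1] showed that no-regret dynamics can simulate Turing machines, and Lehrer and Solan [10] studied approachability with bounded memory. We know of no earlier separation between the rates of strategies and of algorithms in a fixed finite repeated matrix game. Our construction uses two familiar ideas: computing with piecewise affine maps (Koiran et al. [9]), and evaluating Diophantine polynomials by products of linear maps (Bell et al. [3]).

Section 2 recalls the model, and §3 defines algorithms, rates and restricted play. Section 4 gives the opportunistic algorithm. Section 5 proves the results on rates, and §6 applies them to constrained regret. Section 7 lists open questions.

## 2. Review of the approachability problem.

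The agent and the opponent have finite action sets $\mathcal A$ and $\mathcal Z$. At stage $n$ they simultaneously choose $a_n$ and $z_n$, and both actions are then observed. The payoff $r:\mathcal A\times\mathcal Z\to\mathbb Q^\ell$ is extended bilinearly to mixed actions. Let $p_n$ be the agent's mixed action and $\mathbf 1(z)$ the unit mass at $z$. Put

$$\bar R_n=\frac1n\sum_{t\le n}r(a_t,z_t),\qquad \bar r_n=\frac1n\sum_{t\le n}r(p_t,z_t),\qquad \bar q_n=\frac1n\sum_{t\le n}\mathbf 1(z_t).$$

The vector $\bar R_n-\bar r_n$ is an average of bounded martingale differences. Its expected norm is $O(n^{-1/2})$, and it tends to zero almost surely, uniformly over strategies.

Let $\mathcal R$ be the convex hull of the payoffs, and let $d$ denote Euclidean distance. In this section and in the proofs of upper bounds, we scale the payoffs so that $\mathcal R$ has diameter at most $1$. Target sets are closed. Constants may depend on the game and the target.

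**Definition 1 (Approachability under a restriction).** Let $Q\subseteq\Delta(\mathcal Z)$ be nonempty, closed and convex. The set $S$ is *$Q$-approachable* if some strategy ensures $d(\bar R_n,S)\to0$ almost surely against every opponent whose mixed actions all lie in $Q$. It is *approachable* if this holds for $Q=\Delta(\mathcal Z)$. It is a *D-set* if for every $q\in\Delta(\mathcal Z)$ there is a $p$ with $r(p,q)\in S$.

Every approachable set is a D-set [6]. We use the Hou–Spinat theorem in the following dual form; compare As Soulaimani et al. [2]. Appendix A gives a proof for the present definition.

**Lemma 1.** *If $S$ is $Q$-approachable, then $S\cap\mathcal R$ contains a nonempty compact set $B^*$ with the following property. For all $b\in B^*$, $q\in Q$ and $\theta\in(0,1]$, there is a $p$ with $(1-\theta)b+\theta r(p,q)\in B^*$.*

**Lemma 2.** *Let $B\subseteq\mathcal R$ be compact, let $x,v\in\mathcal R$, and let $b$ be a nearest point of $B$ to $x$. If $\theta\in(0,1]$ and $d((1-\theta)b+\theta v,B)\le\beta$, then*
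$$\langle x-b,v-b\rangle\le\theta/2+\beta/\theta .$$

*Proof.* Put $w=(1-\theta)b+\theta v$. Then $\|x-b\|\le\|x-w\|+\beta$, so $\|x-b\|^2-\|x-w\|^2\le2\beta$. The left side equals $2\theta\langle x-b,v-b\rangle-\theta^2\|v-b\|^2$. □

We also need Blackwell's recursion. With $B,x,v,b$ as in Lemma 2, $t\ge0$, $\tau>0$ and $x^+=(tx+\tau v)/(t+\tau)$, expanding $\|x^+-b\|^2$ gives

$$(t+\tau)^2d(x^+,B)^2\le t^2d(x,B)^2+2t\tau\langle x-b,v-b\rangle+\tau^2. \tag{1}$$

## 3. Algorithms, rates and restricted play.

**Definition 2 (Algorithm).** An *algorithm* is a strategy implemented by a Turing machine with fair coins and unlimited memory. At each stage it outputs $a_n$, almost surely after finitely many steps, and then reads $z_n$.

Against a fixed sequence $z_1,\dots,z_n$, the probability of each action sequence of an algorithm can be computed to any accuracy. Indeed, enumerating coin tosses approximates these probabilities from below, and they sum to one. The lower bounds use only this property.

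A *semialgebraic* set is a finite Boolean combination of polynomial inequalities with rational coefficients. A *polyhedral* set is a finite union of rational polytopes.

**Definition 3 (Speed of convergence).** The *settling time* $N(\epsilon)\le\infty$ of a strategy is the least $N$ such that
$$\mathbb P\Big(\sup_{n\ge N}d(\bar R_n,S)>\epsilon\Big)\le\epsilon$$
against every opponent. Its *mean error* $\mathrm{Err}(n)$ is the supremum of $\mathbb E\,d(\bar R_n,S)$ over opponents.

Blackwell's original definition of approachability requires $N(\epsilon)$ to be finite for all $\epsilon>0$.

**Definition 4 (Regular rate).** A *regular rate* is a computable, positive, nonincreasing sequence $\varphi$ such that $\sqrt n\,\varphi(n)$ is nondecreasing.

For example, $1/\log(n+8)$ is a regular rate.

**Definition 5 (Restricted play).** Let $\psi$ be a computable, positive, nonincreasing sequence tending to zero. A sequence $(z_n)$ is *$(Q,\psi)$-restricted* if there are $q_t\in Q$ such that
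$$\Big\|\frac1n\sum_{t\le n}(\mathbf 1(z_t)-q_t)\Big\|=O(\psi(n)).$$
The implied constant may depend on the sequence.

This is a quantitative form of the restrictions in [5]. Take $\psi(n)=1/\log(n+8)$, for instance. Then the definition holds almost surely if the average distance of the opponent's mixed actions from $Q$ is $O(\psi(n))$. It also holds for every periodic sequence whose frequency vector lies in $Q$.

## 4. Pruning-based approachability.

The algorithm keeps a candidate set $B\subseteq S$ and steers toward it. When the play shows that a point of $B$ cannot be defended, the algorithm removes a ball around that point. A safe mode protects the convex hull $H=\mathrm{conv}(S\cap\mathcal R)$.

### 4.1. The algorithm.

Epoch $k\ge0$ consists of the stages $2^k+1,\dots,2^{k+1}$. Split it into $m_k$ blocks of length $\tau_k=2^k/m_k$. Here $(m_k)$ is a computable sequence of powers of two with
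$$m_k\le2^{k/2},\qquad m_k\to\infty,\qquad m_k^2\psi(2^k)\to0 .$$
Play stage $1$ arbitrarily. Start in safe mode, with $B=S\cap\mathcal R$ and a counter $\nu=1$. A block that starts after stage $n$ is played as follows.

1. In *safe mode*, let $x=\bar r_n$ and let $b$ be its nearest point in $H$. In a *trial* with origin $n_0$, let $x$ be the average of $r(p_t,z_t)$ over $n_0<t\le n$, and let $b$ be a nearest point in $B$. If $n=n_0$, take any $x=b\in B$.
2. During the block, run online gradient descent on the losses $p\mapsto\langle x-b,r(p,z_t)\rangle$.
3. Let $\hat q$ be the opponent's frequency vector in the block. Record the *margin* $\mu=\min_p\langle x-b,r(p,\hat q)-b\rangle$.
4. Let $n'$ be the last stage of the block. In a trial, change to safe mode if $d(\bar r_{n'},H)>1/\nu$. In safe mode, begin a trial with origin $n'$ if $d(\bar r_{n'},H)\le1/(2\nu)$.

The set $B$ changes only at the end of an epoch. Let $\mu_k$ be the maximum of zero and the margins of the trial blocks in epoch $k$. If $\mu_k>1/m_k$, remove from $B$ the open ball of radius $\mu_k^2/9$ around the point $b$ of a maximizing block. If $B$ becomes empty, *reset* it to $S\cap\mathcal R$ and increase $\nu$ by one.

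### 4.2. Approachability result.

**Theorem 1.** *Let $S$ be a closed D-set, and let $\psi$ be as in Definition 5. For every sequence of the opponent's actions, the pruning strategy satisfies:*

1. *$d(\bar r_n,\mathrm{conv}(S))\to0$.*
2. *$d(\bar r_n,S)\to0$ if the sequence is $(Q,\psi)$-restricted for some $Q$ such that $S$ is $Q$-approachable.*

*If $S$ is semialgebraic, the strategy is an algorithm.*

Taking $Q=\Delta(\mathcal Z)$ shows that every approachable semialgebraic set is approached by an algorithm.

*Proof.* Online gradient descent has regret $O(\sqrt{\tau_k})$ in a block (Zinkevich [21]). Hence the block's average payoff $v$ satisfies
$$\langle x-b,v-b\rangle\le\mu+O(\tau_k^{-1/2}). \tag{2}$$
Within a block, $\bar r_n$ moves by at most $1/m_k$. It therefore suffices to consider the ends of blocks.

In safe mode $\mu\le0$, because $H$ is convex and contains some $r(p,\hat q)$. By (1) and (2), a safe block increases $n^2d(\bar r_n,H)^2$ by at most $o(n\tau_k)$. The increases over all safe blocks up to time $n$ thus total $o(n^2)$.

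*Suppose that there are infinitely many resets.* Each trial block starts within $1/\nu$ of $H$, with $\nu$ taken at the preceding step 4. So $d(\bar r_{n'},H)\to0$ along the ends $n'$ of trial blocks, if there are infinitely many. For any $n$, let $n'\le n$ be the last such end, or $1$ if there is none. Then
$$d(\bar r_n,H)^2\le(n'/n)^2d(\bar r_{n'},H)^2+o(1)\to0 .$$

*Suppose that there are finitely many resets.* We show that $d(\bar r_n,S)\to0$. The sets $B_k$ used in the late epochs are nested, compact and nonempty. Their Hausdorff distance $h_k$ from their intersection $B_\infty$ tends to zero. A removed ball has its center in $B_k$ and misses $B_\infty$. Thus
$$\mu_k\le\max\{1/m_k,\,3\sqrt{h_k}\}\to0 .$$

Consider a trial with origin $n_0$ and running average $x_n$. By (1) and (2), the quantity $(n-n_0)^2d(x_n,B_k)^2$ increases by $o(4^k)$ during epoch $k$. Replacing $B_k$ by $B_\infty$ changes its square root by at most $2^{k+1}h_k$. Hence $(n-n_0)d(x_n,B_\infty)$ increases by $o(2^k)$ during epoch $k$, and this bound is the same for all trials. Summing over epochs gives one sequence $\kappa_n\to0$ such that, in every trial,
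$$(n-n_0)\,d(x_n,B_\infty)\le n\kappa_n. \tag{3}$$

Now $n\bar r_n=n_0\bar r_{n_0}+(n-n_0)x_n$, and $H$ is convex. A trial that starts after the last reset therefore has $d(\bar r_n,H)\le1/(2\nu)+\kappa_n$. So a trial that starts late enough never ends. Every safe phase ends, since otherwise $d(\bar r_n,H)$ would tend to zero. Consequently some trial lasts forever, and (3) gives $d(\bar r_n,B_\infty)\le n_0/n+\kappa_n\to0$.

The two cases prove part 1. For part 2, we show that the resets are finite in number. By Definition 5, every block of epoch $k$ has
$$d(\hat q,Q)=O(m_k\psi(2^k))=o(1/m_k).$$
Let $B^*$ be given by Lemma 1, and suppose that $B^*\subseteq B_k$. Consider a trial block, put $\beta=d(b,B^*)$, and let $q\in Q$ be nearest to $\hat q$. For each $\theta$, Lemma 1 gives a $p$ such that $(1-\theta)b+\theta r(p,q)$ is within $\beta$ of $B_k$. Apply Lemma 2 with $\theta=\sqrt\beta$, or let $\theta\to0$ if $\beta=0$. This yields
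$$\mu\le\tfrac32\sqrt\beta+o(1/m_k).$$
For large $k$, the inequality $\mu>1/m_k$ therefore implies $\beta>\mu^2/9$, so the removed ball misses $B^*$. A sufficiently late reset restores $B^*\subseteq B$, and this inclusion then persists. No further reset can occur.

Finally, let $S$ be semialgebraic. Use the step size $\tau_k^{-1/2}$ and break ties lexicographically. All numbers that occur are then real algebraic, and all steps are effective by Tarski's theorem [18]. □

### 4.3. Additional remarks.

Some rate condition is needed in part 2. In Example 1, let the opponent play $0$ with probability $1/2+(-1)^k/k$ in phase $k\ge3$. Let the phase end when $(-1)^k\bar R_n>1/2$. If the agent approaches $S$, every phase must end. Then $\bar R_n$ changes sign infinitely often, which is a contradiction. Yet the opponent's mixed actions converge on every play.

When $S$ is not $Q$-approachable, Theorem 1 promises only the convex hull. It does not replace the guarantee of [5] in that case.

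## 5. Convergence rates of algorithms.

### 5.1. Results.

**Theorem 2.** *There are a game and a polyhedral set $S$ with the following properties.*

1. *Some strategy has $\bar r_n\in S$ for all $n\ge10$ on every play. In particular, its settling time is $O(\epsilon^{-2}\log(1/\epsilon))$.*
2. *For every algorithm and every computable $g:\mathbb N\to\mathbb N$, we have $N(1/k)>g(k)$ for all large $k$.*

**Theorem 3.**

1. *Let $\varphi$ be a regular rate with $\sum_n\varphi(n)/n=\infty$. For every game and every approachable semialgebraic set, some algorithm has $\mathrm{Err}(n)=O(\varphi(n))$. For $\varphi(n)=1/\log(n+8)$ and a fixed game and target, stage $n$ takes expected time polynomial in $n$.*
2. *There are a game and an approachable polyhedral set for which no algorithm has $\mathrm{Err}(n)=O(\varphi(n))$ for any nonincreasing $\varphi$ with $\sum_n\varphi(n)/n<\infty$.*

We prove the upper bound first. We then build two tools, in §§5.3 and 5.4, and use them for both lower bounds in §5.5.

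### 5.2. The upper bound.

**Lemma 3.** *Let $S$ be approachable and semialgebraic. Given $\epsilon=2^{-j}$, one can compute a strategy $\pi_\epsilon$ whose mixed actions depend only on the opponent's past actions, such that on every play*
$$d(\bar r_n,S)\le4\epsilon+n^{-1/2}\qquad\text{for all }n.$$
*Its first $n$ mixed actions are computed in time polynomial in $n$ and $1/\epsilon$.*

*Proof.* Put $\theta=\epsilon^2$ and $\eta=\epsilon^4$. Take a rational $\eta$-net $G$ of $\mathcal R$. Take rational grids in $\Delta(\mathcal A)$ and $\Delta(\mathcal Z)$ so fine that rounding either argument moves $r(p,q)$ by at most $\eta$. For a fixed game, all three have size polynomial in $1/\epsilon$.

Start with $B=\{b\in G:d(b,S)\le\eta\}$. By quantifier elimination, this condition is a fixed quantifier-free formula in $(b,\eta)$. Repeatedly delete a point $b\in B$ if, for some grid point $q$, every grid point $p$ has
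$$d((1-\theta)b+\theta r(p,q),B)>3\eta .$$
Let $B^*$ be given by Lemma 1. By induction, the points of $G$ within $\eta$ of $B^*$ are never deleted. So the final set $B$ is nonempty. For every $b\in B$ and every $q\in\Delta(\mathcal Z)$, some $p$ makes the displayed distance at most $4\eta$.

At stage $n+1$, let $b$ be a nearest point of $B$ to $\bar r_n$. By Lemma 2, the minimax theorem and rounding, some grid point $p$ satisfies $\langle\bar r_n-b,r(p,z)-b\rangle\le6\epsilon^2$ for all $z$. Play it. Then (1) gives $n^2d(\bar r_n,B)^2\le6n^2\epsilon^2+n$, and the bound follows. □

*Proof of Theorem 3, part 1.* The algorithm moves to more accurate strategies at random times. We may assume $\varphi\le1$. Compute powers of two $\tilde\varphi(t)\in[\varphi(t)/4,\varphi(t)]$, and set
$$\Phi(n)=\sum_{t\le n}\frac{\tilde\varphi(t)}t,\qquad N_k=\min\{n:\Phi(n)\ge k+1\},\qquad \epsilon_k=\tilde\varphi(N_k).$$
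Each $N_k$ is finite because the series diverges. Draw $U$ uniformly from $[0,1)$, and put $k(n)=\lfloor\Phi(n)+U\rfloor$. At stage $n$, play the mixed action that $\pi_{\epsilon_{k(n)}}$ would play had it been used from the start. Since $n<N_{k(n)}$, we have $\epsilon_{k(n)}\le\varphi(n)$.

Let $T$ be the last stage $t\le n$ with $k(t)\ne k(t-1)$, or $0$ if there is none. From stage $T$ on, the mixed payoffs are those of $\pi_{\epsilon_{k(n)}}$. Hence, on every play,
$$d(\bar r_n,S)\le4\varphi(n)+n^{-1/2}+T/n. \tag{4}$$
A switch occurs at stage $t$ with probability at most $\varphi(t)/t$. By regularity,
$$\mathbb E\,T\le\sum_{t\le n}\varphi(t)\le\varphi(n)\sum_{t\le n}\sqrt{n/t}\le2n\varphi(n). \tag{5}$$
Regularity also gives $n^{-1/2}=O(\varphi(n))$, so $\mathrm{Err}(n)=O(\varphi(n))$.

For $\varphi(n)=1/\log(n+8)$, the inequality $\Phi(N_{k(n)}-1)<\Phi(n)+2$ implies $\log N_{k(n)}=O(\log(n+8))$. Thus $N_{k(n)}$ and $1/\epsilon_{k(n)}$ are at most polynomial in $n$, and so is the running time. □

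**Remark 1.** For every approachable semialgebraic set, some algorithm has finite settling times. Run Lemma 3 with $\epsilon=2^{-k}$ and $\eta_k=2^{-4k}$, starting only from points within $2\eta_{k-1}$ of the previous final set $B_{k-1}$. The grid points within $\eta_k$ of $B^*$ still survive. The closed $4\eta_k$-neighborhoods of the sets $B_k$ are nested, so $B_k$ converges to a subset of $S$. Use $B_k$ in epoch $k$. The argument for (3) then bounds $d(\bar r_n,S)$ by a null sequence that does not depend on the opponent. Theorem 2 says that such finite settling times can have no computable bound.

### 5.3. Simulating a transition system.

In §§5.3–5.5, $|\cdot|$ and $\mathrm{dist}$ refer to the maximum norm.

**Definition 6 (System).** A *system* consists of a cube $X=[-1,1]^D$ and nonempty polyhedral relations $T_1,\dots,T_k\subseteq X\times X$, called *instructions*.

- A set $K\subseteq X$ is *invariant* if for every $x\in K$ and every $i$, some $x'\in K$ has $(x,x')\in T_i$.
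- The system is *viable* if it has a nonempty invariant set. It is *convex* if every $T_i$ is a polytope.
- A *program* is a sequence $(i_j)_{j\ge1}$ of instructions. A *run with errors $\delta_j$* is a sequence $x_j\in\mathbb R^D$ with $\mathrm{dist}((x_{j-1},x_j),T_{i_j})\le\delta_j$.

We turn a system into a game by using the two conditional means of Example 2 as registers. Let $\mathcal Z=\{0,1,\dots,k\}$. An action of the agent is a pair $a^0,a^1\in\{-41,41\}^{D+1}$. The payoff is
$$r(a,z)=\big(\mathbf 1(z),\ a^0\,\mathbb I\{z=0\},\ a^1\,\mathbb I\{z\ne0\}\big).$$
Write points of $\mathcal R$ as $(q,y^0,y^1)$.

A register holds a pair $v=(x,w)\in\mathbb R^D\times\mathbb R$. The coordinate $w$ is a tolerance, which protects the agent when the opponent interrupts an update. Let $T_0$ be the diagonal of $X\times X$. For a source $v=(x,w)$ and a destination $v'=(x',w')$, put
$$e_i(v,v')=\max\{w',\ \mathrm{dist}((x,x'),T_i)-w\},\qquad 0\le i\le k .$$
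These functions are $2$-Lipschitz. For $1\le i\le k$, define

$$\begin{aligned}
E_0(y)&=e_0(4y^1,\tfrac43y^0), & G_0(q)&=|q(0)-\tfrac34|,\\
E_i(y)&=e_i(4y^0,\tfrac43y^1), & G_i(q)&=|q(0)-\tfrac14|+(\tfrac23-q(i))_+ .
\end{aligned}$$

The target is
$$S=\{(q,y)\in\mathcal R:V(q,y)=0\},\qquad V(q,y)=\max_{0\le i\le k}\big(E_i(y)-75\,G_i(q)\big)_+ . \tag{6}$$
The function $V$ is continuous and piecewise linear with rational coefficients. Hence $S$ is polyhedral, and when $S$ is nonempty we have $V\le C_V\,d(\cdot,S)$ for a rational constant $C_V$. If the system is convex, each $E_i$ is convex.

Put $n_j=4\cdot9^j$. The *sequence of a program* begins with $0,0,0,1$. In round $j\ge1$, the opponent plays $i_j$ from stage $n_{j-1}+1$ through stage $3n_{j-1}$, and then plays $0$ through stage $n_j$. Let $I_j=\{n_{j-1},3n_{j-1},n_j\}$. Let $(x_j,w_j)$ be $4/3$ times the $y^0$-component of $\bar R_{n_j}$.

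**Lemma 4.**

1. *If the system is viable, some strategy has $\bar r_n\in S$ for all $n\ge10$ on every play.*
2. *Fix any strategy and the sequence of any program. Then $(x_j)$ is a run with errors $6\max_{n\in I_j}V(\bar R_n)$, and $(\mathbb E x_j)$ is a run with errors $6\max_{n\in I_j}V(\mathbb E\bar R_n)$.*

*Proof.* For part 1, let $K$ be nonempty and invariant. Let $\hat K$ be the union of the segments joining $o=(0,1)$ to the points $(x^*,0)$ with $x^*\in K$. A point $(x,w)$ on such a segment satisfies $|x-x^*|\le w$.

Write $\bar r_n=(\bar q_n,y_n^0,y_n^1)$, and put $\lambda_n^0=\bar q_n(0)$ and $\lambda_n^1=1-\bar q_n(0)$. The agent maintains registers $v^0,v^1\in\hat K$, initially equal to $o$, such that $y_n^s=\lambda_n^sv^s$. At stage $n+1$ it may propose values $\tilde v^s$ with $|\tilde v^s-v^s|\le40/(n+1)$. It does so by giving $a^s$ the mean
$$v^s+(n\lambda_n^s+1)(\tilde v^s-v^s),$$
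which has norm at most $41$. Register $0$ takes its proposed value if $z_{n+1}=0$. Register $1$ takes its proposed value otherwise. The other register is unchanged.

Call $i$ the *leader* at time $n$ if $\bar q_n(i)>1/2$. Its destination is register $0$ if $i=0$, and register $1$ otherwise. Its source is the other register. When $i$ becomes the leader, take a segment containing the source, with end $(x^*,0)$. Choose $x'\in K$ with $(x^*,x')\in T_i$. Plan a route for the destination that goes to $o$ and then to $(x',0)$. This route stays in $\hat K$ and has length at most $2$. At its end, $e_i(\text{source},\text{destination})\le0$.

While $i$ leads, keep the source fixed. At stage $n+1$, propose to advance the destination by $40/(n+1)$ along the route, stopping at its end. If there is no leader, keep both registers fixed.

Fix $n\ge10$ and $i$. If $\bar q_n(i)<3/5$, then $G_i\ge1/15$. Also $E_i\le5$, because $|y_n^s|\le1$ and the tolerance coordinates are nonnegative. So $E_i\le75G_i$.

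If $\bar q_n(i)\ge3/5$, let $m\le n$ be the time at which the current leadership of $i$ began. By time $m$, action $i$ had been played at most $(m+1)/2$ times. Since then it has been played at least $3n/5-(n+1)/2\ge n/20$ times. Each of these plays advanced the destination by at least $40/n$, or completed the route. The route is therefore complete. The arguments of $e_i$ in the definition of $E_i$ differ from the source and the destination by at most $4G_i$. Hence $E_i\le8G_i$, which proves part 1.

For part 2, let $(x_j',w_j')$ be $4/3$ times the $y^1$-component at time $3n_{j-1}$. At that time $G_{i_j}=0$. Moreover $4y^0=(x_{j-1},w_{j-1})$, because action $0$ has not been played since time $n_{j-1}$. Similarly, at time $n_j$ we have $G_0=0$ and $4y^1=(x_j',w_j')$. At time $n_{j-1}$ we also have $G_0=0$.

Let $\delta$ be the largest value of $V$ at these three times. In chronological order, they give

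$$\begin{gathered}
w_{j-1}\le\delta,\\
w_j'\le\delta,\qquad \mathrm{dist}((x_{j-1},x_j'),T_{i_j})\le\delta+w_{j-1}\le2\delta,\\
\mathrm{dist}((x_j',x_j),T_0)\le\delta+w_j'\le2\delta .
\end{gathered}$$

The last line implies $|x_j-x_j'|\le4\delta$, so the error is at most $6\delta$. The identities between components that we used are linear, and $\bar q_n$ is deterministic. The same argument therefore applies to expectations. □

### 5.4. Enforcing an enumerable family of tests.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14] in the following form. For every computably enumerable set $\mathcal E\subseteq\mathbb Z^m$, there is an integer polynomial $P$ such that $c\in\mathcal E$ if and only if $P(c,u)=0$ for some integer vector $u$.

Fix $J\in\{1,2\}$. A *test* is a tuple $\alpha=(\alpha_1,\dots,\alpha_J)$ of affine functions with integer coefficients. A point $\xi$ *passes* it if $\min_l\alpha_l(\xi)\le0$.

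**Lemma 5.** *Let $\mathcal E$ be a computably enumerable set of tests. Suppose that a system with state $\xi$ has a nonempty invariant set $K_0$ whose points pass every test in $\mathcal E$. Then there is a viable system with state $(\xi,f)$, in which the original instructions act on $\xi$ as before, and which has further "service" instructions with the following properties.*

1. *In any run, a service instruction with error $\delta$ moves $\xi$ by at most $2\delta$.*
2. *From $\alpha\in\mathcal E$ one can compute a finite word $W_\alpha$ of service instructions and a number $C_\alpha$. If a run executes $W_\alpha$ from a state $(\xi,f)$ with all errors at most $\delta$, then $\min_l\alpha_l(\xi)\le C_\alpha\delta$.*

*If $J=1$ and the original system is convex, so is the new one.*

*Proof.* Identify a test $\alpha^c$ with its coefficient vector $c$, and take $P$ as above. For $t=(c,u)$, put
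$$F_l(t,\xi)=\alpha_l^c(\xi)-\|c\|^2P(t)^2 .$$
If $P(t)=0$, this equals $\alpha_l^c(\xi)$. If $t$ is integral, $P(t)\ne0$ and $|\xi|\le1$, it is at most $\|c\|_1-\|c\|^2\le0$. Thus $\min_lF_l(t,\xi)\le0$ for all integral $t$ and all $\xi\in K_0$.

Let $f$ be the coefficient vector of a $J$-tuple of polynomials in $t$, of degree at most that of $F$. The original instructions set $f'=0$. The service instructions keep $\xi'=\xi$ and act as follows.

- *Load* sets $f'=\gamma F(\cdot,\xi)$.
- *Shift* sets $f'=\gamma f(\cdot+e)$. There is one such instruction for each signed coordinate vector $e$.
- *Check* sets $f'=f$ and requires $\min_lf_l(0)\le0$.

Choose a rational $\gamma>0$ so small that the load and shift maps send the cube into itself. Let $\mathcal F$ consist of those $f$ in the cube with $\min_lf_l(t)\le0$ for all integral $t$. Then $K_0\times\mathcal F$ is invariant. Property 1 and the claim about convexity are immediate.

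For property 2, search for an integer zero $t=(c,u)$ of $P$. Let $W_\alpha$ consist of a load, then $m$ shifts whose vectors sum to $t$, and then a check. Without errors, the constant terms before the check would be $\gamma^{m+1}\alpha_l(\xi)$. An affine map of the cube into itself is $1$-Lipschitz in the maximum norm. So each of the first $m+1$ instructions adds at most $2\delta$ to the deviation from the exact values. The check gives $\min_lf_l(0)\le\delta$. We may take $C_\alpha=(2m+3)\gamma^{-m-1}$. □

### 5.5. Proofs of the lower bounds.

Let $\mathsf M_1,\mathsf M_2,\dots$ be a standard enumeration of the Turing machines.

*Proof of Theorem 2.* **The game.** For $e\ge1$, write $\chi(e)=s$ if $\mathsf M_e$ halts on input $e$ with output $s\in\{-1,1\}$. The state is a number $\xi\in[-1,1]$. A test with $J=2$ can exclude any open interval with rational endpoints. We exclude

- the *gaps* $\pm(2^{-e},2^{-e+1})$ for all $e\ge1$;
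- the interval $s\cdot(2^{-e-1},2^{-e+1})$ whenever $\chi(e)=s$.

This family is computably enumerable. The set $K_0$ of surviving points consists of $0$, $\pm1$, and at least one of $\pm2^{-e}$ for each $e$. It is invariant for the two instructions *start* ($|\xi'|=1$) and *halve* ($|\xi'|=|\xi|/2$). Apply Lemma 5 and form the game of §5.3. Part 1 follows from Lemma 4 and Azuma's inequality.

**Locking a sign.** To *ask question $e$ at round $j_0$*, the opponent uses *start* through round $j_0$ and then uses *halve* $e$ times. Suppose that all errors from round $j_0$ on are at most $\delta$. Then $\big||\xi|-2^{-e}\big|\le3\delta$ at round $j_0+e$.

The *guard word* for $e$ concatenates the words $W_\alpha$ of the four gaps adjacent to $\pm2^{-e}$. Let $m$ be its length and $C$ the largest of the four constants. Compute a positive rational
$$\delta_e<2^{-e-2}/(2m+C+3).$$
Suppose that $\delta\le\delta_e$ and that the guard word is repeated after the question. We claim that $\xi$ keeps its sign and satisfies
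$$\tfrac34\,2^{-e}<|\xi|<\tfrac32\,2^{-e}. \tag{7}$$
Otherwise, during some repetition, $\xi$ reaches or crosses the midpoint of one of the four gaps. Throughout that repetition it is within $2m\delta$ of the midpoint. The test of that gap then gives $2^{-e-2}-2m\delta\le C\delta$, which is false. This proves the claim.

Put $\epsilon_e=\min\{1/10,\ \delta_e/(6C_V)\}$. This number is computable from $e$.

**Diagonalization.** Fix an algorithm. If $N(\epsilon)=\infty$ for some $\epsilon$, part 2 holds by monotonicity. So assume that all its settling times are finite. For a machine $\mathsf T$, consider the following machine with input $e$.

> Run $\mathsf T$ on the empty tape until it halts, say after $t$ steps. Simulate the algorithm against the program that asks question $e$ at round $t+1$. Find a sign $s$ with $\mathbb P(s\,\xi_{t+1+e}\ge0)>1/3$, and output $s$.

Such a sign can be found, since the two probabilities are computable and one of them is at least $1/2$. The index $e=e(\mathsf T)$ of this machine is computable from $\mathsf T$. We claim that if $\mathsf T$ halts after $t$ steps, then
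$$N(\epsilon_{e(\mathsf T)})>t. \tag{8}$$

Suppose not. The value $s=\chi(e)$ is defined, so a test $\alpha$ excludes $s\cdot(2^{-e-1},2^{-e+1})$. Choose $\epsilon'\le1/10$ with $6C_VC_\alpha\epsilon'<2^{-e-2}$. Let the opponent ask question $e$ at round $t+1$, repeat the guard word until the time exceeds $N(\epsilon')$, and then execute $W_\alpha$. With probability at least $1/3-2/10>0$, all of the following hold:

- $s\,\xi_{t+1+e}\ge0$;
- $d(\bar R_n,S)\le\epsilon_e$ for all $n\ge t$;
- $d(\bar R_n,S)\le\epsilon'$ for all $n\ge N(\epsilon')$.

On this event, Lemma 4 bounds all errors from round $t+1$ on by $\delta_e$. By (7), when $W_\alpha$ begins, $\xi$ lies inside the excluded interval at distance at least $2^{-e-2}$ from its endpoints. Lemma 5 bounds that distance by $6C_VC_\alpha\epsilon'$. This contradiction proves (8).

Let $\mathrm{BB}(m)$ be the longest running time of a halting two-symbol machine with $m$ states on the empty tape. It eventually exceeds every computable function (Radó [16]). By (8), there is a computable increasing sequence $k_m$ with $N(1/k_m)>\mathrm{BB}(m)$. We may assume that $g$ is nondecreasing. For large $m$ and $k_m\le k<k_{m+1}$,
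$$N(1/k)\ge N(1/k_m)>\mathrm{BB}(m)>g(k_{m+1})\ge g(k).\qquad\square$$

A convex system has no gaps with which to lock a sign. Instead, we make the agent pay for each wrong answer, and we arrange that the payments have an infinite sum.

**Proposition 1.** *There is a viable convex system whose game has the following property. For an algorithm, let $\bar V(n)$ be the maximum of $V(\mathbb E\bar R_n)$ over all fixed sequences $z_1,\dots,z_n$, and put $\delta_j=6\max_{n\in I_j}\bar V(n)$. Then $\sum_j\delta_j=\infty$ for every algorithm.*

*Proof.* **Questions.** For $u\ge1$, let
$$\Theta_u=64^{-u}\mathbb Z^3\cap[4^{-u},\,2\cdot4^{-u})^3 .$$
Call its points *questions*, and put $\eta(\zeta^*)=64^{-u}$ for $\zeta^*\in\Theta_u$. There are $4096^u$ points in $\Theta_u$, so
$$\sum_{\zeta^*\in\Theta_u}\eta(\zeta^*)^2=1. \tag{9}$$
The open Euclidean balls of radius $\eta(\zeta^*)/2$ around all the questions are pairwise disjoint.

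Say that $m$ *owns* $\Theta_u$ if $u$ is an odd multiple of $2^{m-1}$. Each $m$ owns infinitely many of these sets. For a question owned by $m$, write $\chi(\zeta^*)=s$ if $\mathsf M_m$ halts on input $\zeta^*$ with output $s\in\{-1,1\}$.

**The system.** The state is $\xi=(\zeta,\omega,\beta)\in[-1,1]^3\times[-1,1]\times[-1,1]$. The coordinate $\beta$ is the agent's answer. The instruction *start* sets $(\zeta',\omega')=(0,0)$. For each $g\in\{0,1\}^3$, a *digit* instruction sets
$$\zeta'=\frac{\zeta+g}2,\qquad \omega'=\frac\omega4+\frac{\langle g,\zeta\rangle}6+\frac{\|g\|^2}{12}.$$
All these instructions leave $\beta'$ free. Their maps on $(\zeta,\omega)$ are $1$-Lipschitz and preserve the surface $\zeta\in[0,1]^3$, $\omega=\|\zeta\|^2/3$. Every question can be *spelled* by *start* followed by its binary digits, least significant first.

Whenever $\chi(\zeta^*)=s$, include the test given by a positive integer multiple of
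$$\alpha(\xi)=\frac{\eta(\zeta^*)^2}8(1+s\beta)-\big(3\omega-2\langle\zeta^*,\zeta\rangle+\|\zeta^*\|^2\big). \tag{10}$$
On the surface, the second bracket equals $\|\zeta-\zeta^*\|^2$. Outside the ball around $\zeta^*$, the test is therefore passed for every $\beta$. Inside the ball, it is passed for $\beta=-s$. Since the balls are disjoint, each point of the surface has an answer that passes all tests. The states on the surface that pass all tests thus form a nonempty invariant set. Lemma 5 with $J=1$ gives a viable convex system.

**Diagonalization.** Fix an algorithm, and suppose that $\sum_j\delta_j<\infty$. The sequence $(\delta_j)$ is computable. By Lemma 4, the expected states under any program form a run with errors $\delta_j$.

Consider the following machine. On input $\zeta^*$, it finds the owner of $\zeta^*$ and lists that owner's questions $\zeta^1,\zeta^2,\dots$ in a fixed computable order. It sets $j_1=1$. For $i=1,2,\dots$ it then does the following.

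1. It considers the program that uses *start* through round $j_i$ and then spells $\zeta^i$. It finds a sign $s_i$ such that $s_i\,\mathbb E\beta\ge-1/2$ at the end of the spelling.
2. If $\zeta^i=\zeta^*$, it outputs $s_i$ and halts.
3. Otherwise it searches, by dovetailing, for an index $j_{i+1}>j_i$ with
$$\sum_{j_i\le j<j_{i+1}}\delta_j>\eta(\zeta^i)^2/400. \tag{11}$$

Let $m$ be the index of this machine, and consider the questions owned by $m$. The values $j_i$ and $s_i$ do not depend on which of these questions is the input. We show by induction that every search succeeds.

Suppose that the searches before the $i$th succeed. Then $\chi(\zeta^i)=s_i$, so the test (10) for $\zeta^i$ is present. Put $\eta=\eta(\zeta^i)$ and $\sigma=\sum_{j\ge j_i}\delta_j$. Continue the program of step 1 with *load* instructions through a late round $j'$, and then execute the word of this test.

At round $j'$, the expected pair $(\zeta,\omega)$ is within $2\sigma$ of $(\zeta^i,\|\zeta^i\|^2/3)$. Also $s_i\,\mathbb E\beta\ge-1/2-2\sigma$. Substituting in (10) gives
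$$\alpha(\mathbb E\xi_{j'})\ge\frac{\eta^2}8\Big(\frac12-2\sigma\Big)-18\sigma\ge\frac{\eta^2}{16}-19\sigma .$$
By Lemma 5, the left side is at most $C_\alpha\sup_{j>j'}\delta_j$, which tends to zero as $j'\to\infty$. Hence $\sigma\ge\eta^2/304$, and the $i$th search succeeds.

The index ranges in (11) are disjoint. By (9), the right sides of (11) have an infinite sum. This contradicts $\sum_j\delta_j<\infty$. □

*Proof of Theorem 3, part 2.* Use the game of Proposition 1. Its target is approachable by Lemma 4. Since $V$ is convex in $y$, against a fixed sequence we have
$$V(\mathbb E\bar R_n)\le\mathbb E\,V(\bar R_n)\le C_V\,\mathrm{Err}(n).$$
If $\mathrm{Err}(n)=O(\varphi(n))$ with $\varphi$ nonincreasing, then $\delta_j=O(\varphi(4\cdot9^{j-1}))$. Proposition 1 and Cauchy's condensation test give $\sum_n\varphi(n)/n=\infty$. □

## 6. Constrained regret minimization.

A *constrained problem* [12] has a reward $u(a,z)\in\mathbb Q$ and costs $c(a,z)\in\mathbb Q^s$. We assume *strict feasibility*: for every $q$, some $p$ makes all coordinates of $c(p,q)$ negative. The best reward in hindsight is
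$$u^*(q)=\max\{u(p,q):c(p,q)\le0\}.$$

This function is Lipschitz. Indeed, by compactness, strict feasibility holds with a uniform margin. An optimal action for $q$ therefore becomes feasible for $q'$ once it is mixed, with weight $O(\|q-q'\|)$, with an action that has this margin at $q'$.

Use the vector payoff $(u,c,\mathbf 1(z))$, and measure regret and violation together by
$$\mathcal L(u,c,q)=\max\{0,\ u^*(q)-u,\ c_1,\dots,c_s\}.$$
The function $\mathcal L$ is Lipschitz, and it is convex in $(u,c)$ for fixed $q$. Its zero set is a closed semialgebraic D-set. We call $u^*$ *attainable* if this set is approachable.

Theorem 1 applies directly. It gives an algorithm that always meets the constraints in the limit and attains the convex envelope of $u^*$. The algorithm attains $u^*$ itself on every $(Q,\psi)$-restricted play for which an agent who knew $Q$ could attain it. The next theorem determines the rates.

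**Theorem 4.**

1. *Consider a strictly feasible problem in which $u^*$ is attainable. Let $\varphi$ be a regular rate with $\sum_n\varphi(n)/n=\infty$. Then some algorithm has $\mathcal L(\bar r_n)=O(\varphi(n))$, uniformly over all plays. For $\varphi(n)=1/\log(n+8)$ and a fixed problem, it computes its $n$th mixed action in time polynomial in $n$.*
2. *There is a strictly feasible problem in which some strategy has $\mathcal L(\bar r_n)=O(1/n)$ uniformly over all plays, while no algorithm has*
$$\max_{z_1,\dots,z_n}\mathcal L(\mathbb E\bar R_n)=O(\varphi(n))$$
*for any nonincreasing $\varphi$ with $\sum_n\varphi(n)/n<\infty$.*

*Proof.* For part 1, take the algorithm of §5.2 and play the average of its mixed action over $U$. This is a rational mixture of at most two of the strategies $\pi_{\epsilon_k}$. On each sequence of the opponent, the new $\bar r_n$ is the average over $U$ of the old one. All these vectors have the same component $\bar q_n$. Convexity and Lipschitz continuity of $\mathcal L$, together with (4) and (5), give the bound. The running time is bounded as before.

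For part 2, start from the game of Proposition 1, with payoff $r$. Put
$$h(q)=75\sum_{i=0}^kG_i(q),\qquad F(q,y)=h(q)+V(q,y).$$
Adding $h$ cancels the concave terms in (6):
$$F(q,y)=\max\Big\{h(q),\ \max_i\Big(E_i(y)+75\sum_{i'\ne i}G_{i'}(q)\Big)\Big\}.$$
So $F$ is convex and piecewise linear. Write it as the maximum of rational affine functions $F_1,\dots,F_s$.

Give the agent an extra action component $a^2\in\{-M,M\}$, where $M$ is an integer larger than both $\max_{\mathcal R}F$ and $150(k+1)$. Define
$$u(a,z)=-a^2,\qquad c_l(a,z)=F_l(r(a,z))-a^2 .$$
Choosing $a^2=M$ is always strictly feasible. For mixed actions, the constraints say that the mean of $a^2$ is at least $F(r(p,q))$. The set (6) is approachable and hence a D-set, so $\min_pV(r(p,q))=0$. Therefore $u^*(q)=-h(q)$.

Consider any average or expected average, with components $(q,y)$ in the original game, reward $u$ and costs $c$. Then $\max_lc_l=F(q,y)+u$, and so
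$$V(q,y)=\max_lc_l+\big(u^*(q)-u\big)\le2\mathcal L(u,c,q). \tag{12}$$
An algorithm for the constrained problem becomes one for the original game when $a^2$ is ignored. The lower bound now follows from (12), Proposition 1 and condensation.

It remains to give the fast strategy. Choose $(a^0,a^1)$ as in Lemma 4. Put $H_n=n\,h(\bar q_n)$, with $H_0=H_{-1}=0$. Each $nG_i(\bar q_n)$ changes by at most $2$ per stage, so $|H_n-H_{n-1}|\le M$. At stage $n$, give $a^2$ the mean $H_{n-1}-H_{n-2}$. The average mixed reward is then $-H_{n-1}/n$, which is within $M/n$ of $u^*(\bar q_n)$. For $n\ge10$ we have $V=0$, so the equality in (12) bounds every average cost by $M/n$ as well. □

Thus, whenever $u^*$ is attainable, cumulative regret and violation $O(n/\log n)$ can be achieved in polynomial time. In the problem of part 2, fix any algorithm and any $\delta>0$. Its worst-case expected cumulative regret or violation exceeds $n/\log^{1+\delta}n$ for infinitely many $n$. The obstacle is purely computational, since a strategy for the same problem keeps both quantities bounded.

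## 7. Conclusion and future work.

For nonconvex semialgebraic targets, algorithms reach the same sets as arbitrary strategies. They can do so even under an unknown convex restriction that holds at a prescribed rate. Their speed, however, can be far worse. Uniform settling times need have no computable bound. For mean error and for constrained regret, the regular rates that are always available are exactly those with $\sum_n\varphi(n)/n=\infty$. Any general polynomial rate for algorithms must therefore relax the goal, as earlier work does, or assume more about the game than approachability.

Three questions remain. What is the smallest payoff dimension, or number of constraints, at which these separations occur? Which checkable conditions on a nonconvex target restore polynomial rates? Finally, the opponent can reveal its restriction arbitrarily late. What is the best finite-time counterpart of Theorem 1, for example in terms of the total logarithmic time spent far from $S$?

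## Appendix A. Proof of Lemma 1.

Fix $\theta\in(0,1)$. On $\mathcal R$, define $f_0(x)=d(x,S)$ and
$$f_{k+1}(x)=\max\Big\{f_0(x),\ \max_{q\in Q}\min_pf_k\big((1-\theta)x+\theta r(p,q)\big)\Big\}.$$
These functions are $1$-Lipschitz and nondecreasing in $k$.

Suppose that $\min f_k=\delta>0$ for some $k\ge1$. Divide time into blocks ending at the stages $\lceil(1-\theta)^{-j}\rceil$, for large $j$. Group the blocks into cycles of $k$. Suppose that $h$ blocks remain in the current cycle and the average payoff is $x$. In the next block, the opponent plays independently according to a $q\in Q$ that attains the inner maximum in the definition of $f_h(x)$.

By the strong law for martingales, the next average is almost surely $x^+=(1-\theta)x+\theta r(\hat p,q)+o(1)$. Here $\hat p$ is the agent's frequency vector in the block. Hence
$$f_h(x)\le\max\{d(x,S),\ f_{h-1}(x^+)+o(1)\}.$$
Chaining these inequalities shows that each cycle contains an average at distance at least $\delta-o(1)$ from $S$. This contradicts $Q$-approachability.

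The zero sets of the functions $f_k$ are therefore nonempty, compact and nested. Let $B_\theta$ be their intersection. By compactness of $\Delta(\mathcal A)$, it has the required property for this value of $\theta$. Apply the property $m$ times with the same $q$. Since $r(\cdot,q)$ is affine, $B_\theta$ also has the property for $1-(1-\theta)^m$.

Finally, let $B^*$ be a Hausdorff limit of sets $B_{\theta_j}$ with $\theta_j\to0$. Every $\theta\in(0,1]$ is a limit of numbers $1-(1-\theta_j)^{m_j}$. By compactness, $B^*$ has the property for all such $\theta$. □
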